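\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\An}{\mathbf{A}_{(n)}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}

\title{A short error analysis for randomized Tucker decomposition\\ via leave-one-out projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
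\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Che, Wei and Yan for the randomized truncated higher-order singular value decomposition (T-HOSVD) with power scheme. The leading singular vectors of each unfolding are treated one at a time. Once the others are projected out of the sketch, the error in the remaining vector is controlled by ratios of independent chi-squared variables, which a one-line Chernoff bound handles. The proof needs no pseudoinverse and no estimate for the largest or smallest singular value of a Gaussian matrix. It recovers the theorem with its original constants and probability, by way of a bound whose coefficients do not depend on the size of the tensor.
\end{abstract}

\section{Introduction}

Tucker decomposition compresses a tensor $\cA\in\mathbb{R}^{I_1\times\dots\times I_N}$ by restricting each mode to a subspace of small dimension. Randomized algorithms read these subspaces off small sketches of the unfoldings of $\cA$.

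We begin with notation. Vectors, matrices and tensors are written as $\mathbf{x}$, $\mathbf{A}$ and $\cA$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. We call $\bQ$ orthonormal when $\bQ^\top\bQ=\bI$. A standard Gaussian matrix or vector has independent $N(0,1)$ entries. For a matrix $\bB$ with singular values $\sigma_1(\bB)\geq\sigma_2(\bB)\geq\cdots$, padded with zeros, we put
\[
\Delta_{\mu+1}(\bB)=\Big(\sum_{i>\mu}\sigma_i(\bB)^2\Big)^{1/2},\qquad
\Delta_{\mu+1}(\bB,q)=\Big(\sum_{i>\mu}\sigma_i(\bB)^{4q}\Big)^{1/2}.
\]

\begin{problem}\label{pro}
Given $\cA$ and positive integers $\mu_n<I_n$, find orthonormal matrices $\bQ_n\in\mathbb{R}^{I_n\times\mu_n}$ for which
$\widehat{\cA}=\cA\times_1(\bQ_1\bQ_1^\top)\cdots\times_N(\bQ_N\bQ_N^\top)$
is close to $\cA$.
\end{problem}

The usual direct methods for Problem \ref{pro} are T-HOSVD \cite{DDV} and its sequential version ST-HOSVD \cite{VVM}. Minster {\it et al.} \cite{MSK} analyzed randomized variants built on the range finder of Halko {\it et al.} \cite{HMT}. For randomized subspace iteration, Saibaba \cite{Sai} bounded canonical angles through the pseudoinverse of a Gaussian block. Wang and Townsend \cite{WT} recently found the exact distribution of the largest angle for the range finder. These analyses start from the whole range of the sketch.

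Che, Wei and Yan \cite{CWY} instead truncate the sketch itself, which saves a pass over the data; see also \cite{CWY20,CWWY}. Their main theorem \cite[Theorem 6]{CWY}, restated as Theorem \ref{thm:main} below, bounds $\|\cA-\widehat{\cA}\|_F$ with high probability. Its proof, the only one we know of, follows Martinsson {\it et al.} \cite{MRT} and Rokhlin {\it et al.} \cite{RST}. Our proof differs from it in three ways.
\begin{enumerate}
\item[(a)] In \cite{CWY}, an auxiliary matrix that approximately maps the sketch back to the unfolding is built from a pseudoinverse, and three norms are then estimated. Here an orthogonal projection reduces the leading part of the sketch to rank one.
\item[(b)] The argument in \cite{CWY} imports two results on Gaussian matrices: a bound for the largest singular value, and the bound of Chen and Dongarra \cite{CD} for the smallest, which comes from the Wishart eigenvalue density. Here both are replaced by the moment generating function of a chi-squared variable.
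\item[(c)] The coefficient in \cite{CWY} grows like $\sqrt{I_n}$. The coefficient in Theorem \ref{thm:matrix}, from which we deduce their result, does not involve $I_n$.
\end{enumerate}

The ingredients have precedents. Isolating one eigenvector by cancelling the other leading ones is classical for subspace iteration \cite[Chapter 5]{Saad}. The distance from one Gaussian row to the span of the others is a standard tool in random matrix theory; see, e.g., \cite{SST}. Best approximation and the triangle inequality are combined, at the cost of a factor of two, in \cite{MRT,CWY} and in the perturbation bound of Luo {\it et al.} \cite[Theorem 2]{LHZ}. What we add is the observation that one projection both isolates a singular vector and controls the truncation error (Lemma \ref{lem:det}).

Section \ref{sec:pre} recalls the tensor operations and the algorithm. Section \ref{sec:main} contains the whole proof. Section \ref{sec:rel} gives two complements, on which the proof does not depend, and Section \ref{sec:con} concludes.

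\section{Preliminaries}\label{sec:pre}

\subsection{Reduction to the unfoldings}

The columns of the mode-$n$ unfolding $\An$ are the mode-$n$ fibers of $\cA$. The product $\cA\times_n\mathbf{M}$ is the tensor whose mode-$n$ unfolding is $\mathbf{M}\An$, and products in different modes commute. With $\bP_n=\bI-\bQ_n\bQ_n^\top$, telescoping gives
\[
\cA-\widehat{\cA}=\sum_{n=1}^N\cA\times_1(\bQ_1\bQ_1^\top)\cdots\times_{n-1}(\bQ_{n-1}\bQ_{n-1}^\top)\times_n\bP_n .
\]
The summands are mutually orthogonal because $\bP_n\bQ_n=\mathbf{0}$. Let $\bB_n$ be the mode-$n$ unfolding of $\cA\times_1\bQ_1^\top\cdots\times_{n-1}\bQ_{n-1}^\top$. It equals $\An$ times an orthonormal matrix, so we obtain the well-known relation \cite{VVM}
\begin{equation}\label{eq:modes}
\|\cA-\widehat{\cA}\|_F^2=\sum_{n=1}^N\|\bP_n\bB_n\|_F^2\leq\sum_{n=1}^N\|\bP_n\An\|_F^2 .
\end{equation}

\subsection{The randomized T-HOSVD}

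\begin{algo}[{\cite[Algorithm 1]{CWY}}]\label{alg}
The input consists of $\cA$, the ranks $\mu_1,\dots,\mu_N$, and integers $K\geq1$ and $q\geq1$. For $n=1,\dots,N$:
\begin{enumerate}
\item Draw a standard Gaussian matrix $\bG_n\in\mathbb{R}^{I_n\times(\mu_n+K)}$ and set $\bC_n=(\An\An^\top)^q\bG_n$.
\item Choose an orthonormal $\bQ_n\in\mathbb{R}^{I_n\times\mu_n}$ with $\|\bC_n-\bQ_n\mathbf{S}_n\|_F\leq\Delta_{\mu_n+1}(\bC_n)$ for some $\mathbf{S}_n$. The $\mu_n$ leading left singular vectors of $\bC_n$ are one such choice.
\end{enumerate}
The output is $\bQ_1,\dots,\bQ_N$ and the core $\cA\times_1\bQ_1^\top\cdots\times_N\bQ_N^\top$.
\end{algo}

The Eckart--Young theorem \cite{EY} states that $\Delta_{\mu+1}(\bC)\leq\|\bC-\mathbf{X}\|_F$ for every $\mathbf{X}$ of rank at most $\mu$. Since $\bP_n\bC_n=\bP_n(\bC_n-\bQ_n\mathbf{S}_n)$, Step 2 gives
\begin{equation}\label{eq:opt}
\|\bP_n\bC_n\|_F\leq\|\bC_n-\mathbf{X}\|_F\qquad\text{whenever }\operatorname{rank}(\mathbf{X})\leq\mu_n .
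\end{equation}

\section{Theoretical analysis}\label{sec:main}

We fix a mode, drop the index $n$, and let an arbitrary matrix $\bB$ with $I>\mu$ rows play the role of the unfolding. Write $\bB\bB^\top=\sum_{i=1}^I\sigma_i^2\bu_i\bu_i^\top$, where $\sigma_i=\sigma_i(\bB)$ and the $\bu_i$ form an orthonormal basis. By orthogonal invariance, the vectors $\bg_i=\bG^\top\bu_i$ are independent standard Gaussian vectors in $\mathbb{R}^{\mu+K}$. The sketch and its tail are
\[
\bC=\sum_{i=1}^I\sigma_i^{2q}\bu_i\bg_i^\top,\qquad \bR=\sum_{i>\mu}\sigma_i^{2q}\bu_i\bg_i^\top .
\]
For $j\leq\mu$, let $\bPi_j$ be the orthogonal projection of $\mathbb{R}^{\mu+K}$ onto $\{\bg_k:k\leq\mu,\ k\neq j\}^\perp$. Throughout, $d=K+1$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:det}
For each $j\leq\mu$, we have
$\sigma_j^{2q}\,\|\bP\bu_j\|_2\,\|\bPi_j\bg_j\|_2\leq2\|\bR\bPi_j\|_F$.
\end{lemma}

\begin{proof}
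Every row of $\mathbf{X}=(\bC-\bR)+\bR(\bI-\bPi_j)$ lies in the span of $\bg_1^\top,\dots,\bg_\mu^\top$. Hence \eqref{eq:opt} gives $\|\bP\bC\|_F\leq\|\bC-\mathbf{X}\|_F=\|\bR\bPi_j\|_F$. By the definition of $\bPi_j$,
\[
\sigma_j^{2q}(\bP\bu_j)(\bPi_j\bg_j)^\top=\bP\bC\bPi_j-\bP\bR\bPi_j ,
\]
and each term on the right has Frobenius norm at most $\|\bR\bPi_j\|_F$.
\end{proof}

\begin{lemma}\label{lem:tail}
For each $j\leq\mu$ and $t>0$, with probability at least $1-t^{-d}$,
\begin{equation}\label{eq:vector}
\sigma_j^{2q}\,\|\bP\bu_j\|_2\leq4t\,\Delta_{\mu+1}(\bB,q).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the $\mu-1$ vectors that define $\bPi_j$. Almost surely $\bPi_j$ has rank $d$. The variables $X_i=\|\bPi_j\bg_i\|_2^2$, for $i=j$ and for $i>\mu$, are then independent and chi-squared with $d$ degrees of freedom. Thus $\mathbb{E}e^{sX_i}=(1-2s)^{-d/2}$ for $s<1/2$. Moreover,
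\[
\|\bR\bPi_j\|_F^2=\sum_{i>\mu}\sigma_i^{4q}X_i=\Delta_{\mu+1}(\bB,q)^2\,W,
\]
where $W$ is a fixed convex combination of the $X_i$ with $i>\mu$. Convexity of the exponential gives $\mathbb{E}e^{W/4}\leq2^{d/2}$. Since $X_j>0$ almost surely, Lemma \ref{lem:det} yields \eqref{eq:vector} unless $W>4t^2X_j$. By Markov's inequality,
\[
\mathbb{P}(W>4t^2X_j)\leq\mathbb{E}e^{W/4}\;\mathbb{E}e^{-t^2X_j}\leq\Big(\frac{2}{1+2t^2}\Big)^{d/2}\leq t^{-d}.\qedhere
\]
\end{proof}

\subsection{Analyzing Algorithm \ref{alg}}

\begin{theorem}\label{thm:matrix}
Suppose that $\sigma_\mu>0$, and let $t>0$. With probability at least $1-\mu t^{-(K+1)}$,
\[
\|\bB-\bQ\bQ^\top\bB\|_F^2\leq\frac{16\mu t^2}{\sigma_\mu^{4q-2}}\,\Delta_{\mu+1}(\bB,q)^2+\Delta_{\mu+1}(\bB)^2 .
\]
\end{theorem}

\begin{proof}
With the stated probability, \eqref{eq:vector} holds for all $j\leq\mu$. In the identity
\begin{equation}\label{eq:expand}
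\|\bP\bB\|_F^2=\sum_{j=1}^I\sigma_j^2\|\bP\bu_j\|_2^2,
\end{equation}
use \eqref{eq:vector} and $\sigma_j\geq\sigma_\mu$ for $j\leq\mu$, and use $\|\bP\bu_j\|_2\leq1$ for $j>\mu$.
\end{proof}

The theorem of Che, Wei and Yan follows by choosing $t$. To state it, let
\[
I_n'=\min\Big\{I_n,\prod_{k\neq n}I_k\Big\},\qquad m_n=\max\{I_n'-\mu_n,\ \mu_n+K\},
\]
and for $\gamma>1$ let
\[
\psi(m)=\frac{1}{4(\gamma^2-1)\sqrt{\pi m\gamma^2}}\Big(\frac{2\gamma^2}{e^{\gamma^2-1}}\Big)^2,\qquad
\rho=\frac{1}{\sqrt{2\pi(K+1)}}\Big(\frac{e}{K+1}\Big)^{K+1}.
\]
As in \cite{CWY}, the statement divides by $\sigma_{\mu_n}(\An)$, which is understood to be positive.

\begin{theorem}[{\cite[Theorem 6]{CWY}}]\label{thm:main}
Let $\mu_n$, $K$ and $q$ be positive integers with $\mu_n+K<I_n'$ for every $n$, and let $\beta>1$ and $\gamma>1$. With probability at least $1-\sum_{n=1}^N\big(\psi(m_n)+\rho+\psi(I_n)\big)$, the output of Algorithm \ref{alg} satisfies
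\begin{equation}\label{eq:main}
\|\cA-\widehat{\cA}\|_F\leq2\sum_{n=1}^N\Big(\lambda_n\Delta_{\mu_n+1}(\An,q)+\Delta_{\mu_n+1}(\An)\Big),
\end{equation}
where
\[
\lambda_n=\frac{(\sqrt{m_n}+\sqrt{I_n})\sqrt{2(\mu_n+K)}\,\gamma\beta}{\sigma_{\mu_n}(\An)^{2q-1}} .
\]
\end{theorem}

\begin{proof}
Fix a mode and drop its index, so that $2\leq d\leq\mu+K\leq m\leq I$. Apply Theorem \ref{thm:matrix} to $\bB=\An$ with $t=\gamma\sqrt{2m}$. Since $2\sqrt m\leq\sqrt m+\sqrt I$, we have $4t\sqrt\mu/\sigma_\mu^{2q-1}\leq2\lambda$. Therefore
\begin{equation}\label{eq:onemode}
\|\bP\bB\|_F\leq2\lambda\,\Delta_{\mu+1}(\bB,q)+\Delta_{\mu+1}(\bB)
\end{equation}
fails with probability at most $p=m(2\gamma^2m)^{-d/2}$. We check that $p\leq\max\{\rho,\psi(m)\}$.

If $2\gamma^2\geq d$, then $m\geq d\geq2$ gives $p\leq d^{1-d}\leq1/d!\leq\rho$. The last step is Stirling's bound $d!\geq\sqrt{2\pi d}\,(d/e)^d$.

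If $2\gamma^2<d$, then either $d=3$, or $d\geq4$ and $2m\geq8$. Using $8>e^2$, we get
\[
p\leq\frac{(2m)^{-(d-3)/2}}{\sqrt{8m}}\leq\frac{e^{2-d}}{\sqrt m}
\leq\frac{\gamma^3}{\sqrt\pi\,(\gamma^2-1)}\cdot\frac{e^{2-2\gamma^2}}{\sqrt m}=\psi(m),
\]
because $\gamma^3/(\gamma^2-1)\geq3\sqrt3/2>\sqrt\pi$ for $\gamma>1$.

By a union bound, \eqref{eq:onemode} holds in every mode with at least the stated probability. Finally, \eqref{eq:modes} implies $\|\cA-\widehat{\cA}\|_F\leq\sum_n\|\bP_n\An\|_F$, and \eqref{eq:main} follows.
\end{proof}

Inequality \eqref{eq:onemode} also proves the single-mode statement \cite[Theorem 5]{CWY}.

\section{Related forms of the bound}\label{sec:rel}

\subsection{Analyzing the sequential algorithm}

The randomized ST-HOSVD \cite[Algorithm 4]{CWY} is Algorithm \ref{alg} with $\An$ replaced by the matrix $\bB_n$ of \eqref{eq:modes}. Its analysis for $q>1$ was left open in \cite{CWY}, for want of a lower bound on $\sigma_{\mu_n}(\bB_n)$. Lemma \ref{lem:tail} makes such a bound unnecessary.

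\begin{corollary}
Let $q\geq1$ and $t>0$. Each of Algorithm \ref{alg} and its sequential version satisfies
\[
\|\cA-\widehat{\cA}\|_F^2\leq\sum_{n=1}^N\Big(\mu_n\big(4t\,\Delta_{\mu_n+1}(\An,q)\big)^{1/q}+\Delta_{\mu_n+1}(\An)^2\Big)
\]
with probability at least $1-t^{-(K+1)}\sum_n\mu_n$.
\end{corollary}

\begin{proof}
Since $\|\bP\bu_j\|_2\leq1$, inequality \eqref{eq:vector} implies
\[
\sigma_j^2\|\bP\bu_j\|_2^2\leq\big(\sigma_j^{2q}\|\bP\bu_j\|_2\big)^{1/q}\leq\big(4t\,\Delta_{\mu+1}(\bB,q)\big)^{1/q}.
\]
Insert this in \eqref{eq:expand} for $j\leq\mu$, and then use \eqref{eq:modes}. For Algorithm \ref{alg}, take $\bB=\An$. For the sequential version, condition on the earlier steps and take $\bB=\bB_n$. As $\bB_n$ is $\An$ times an orthonormal matrix, $\sigma_i(\bB_n)\leq\sigma_i(\An)$ for all $i$.
\end{proof}

\begin{remark}
For $q=1$, the inequalities \eqref{eq:vector} give
$\|\bP\bB\bB^\top\|_F\leq(1+4t\sqrt\mu)\,\Delta_{\mu+1}(\bB,1)$.
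The choice of $t$ in the proof of Theorem \ref{thm:main} works for any $m$ with $\mu+K\leq m\leq I$. It therefore also yields \cite[Corollaries 2 and 4]{CWY}, the Gaussian estimates used there for the sampled and sequential algorithms. The error caused by column sampling is a separate matter, which we do not revisit.
\end{remark}

\subsection{Removing $\gamma$ from the probability}

The outer exponent $2$ in $\psi(m)$ is the one printed in \cite{CWY}. In the underlying bound for the largest singular value, as given in \cite{MRT}, that exponent is $m$. Theorem \ref{thm:main} is true under either reading, because the terms $\psi$ can be deleted.

When $2m\geq(K+1)^2$, the proof above already shows this, since then $p\leq d^{2-d}/2\leq1/d!$. For the value $K=10$ used in \cite{CWY}, this covers all $m\geq61$. For completeness, we give a separate argument that covers all parameters. It does use a pseudoinverse, whose norm is estimated with the Gaussian test vector of Sankar {\it et al.} \cite{SST}.

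\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main}, inequality \eqref{eq:main} holds with probability at least $1-N/(K+1)!\geq1-N\rho$.
\end{proposition}

\begin{proof}
Fix a mode. Put $\ell=\mu+K$ and $D=\Delta_{\mu+1}(\bB,q)$. If $D=0$, then \eqref{eq:onemode} holds almost surely by Lemma \ref{lem:det} and \eqref{eq:expand}, so assume $D>0$.

Let $\bH$ have rows $\bg_1^\top,\dots,\bg_\mu^\top$, let $\bPi=\bH^\dagger\bH$, and let $\mathbf{E}=(\sigma_1^{2q}\bu_1,\dots,\sigma_\mu^{2q}\bu_\mu)$. Almost surely $\mathbf{E}=(\bC-\bR\bPi)\bH^\dagger$. By \eqref{eq:opt} with $\mathbf{X}=\bC\bPi$,
\[
\|\bP\mathbf{E}\|_F\leq\big(\|\bR(\bI-\bPi)\|_F+\|\bR\bPi\|_F\big)\|\bH^\dagger\|_2\leq\sqrt2\,\|\bR\|_F\|\bH^\dagger\|_2 .
\]

Write $\chi_k$ for the length of a standard Gaussian vector in $\mathbb{R}^k$. The moments
$a_k=\mathbb{E}\chi_k^K=2^{K/2}\Gamma(\frac{k+K}2)/\Gamma(\frac k2)$
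increase with $k$ and satisfy
\[
a_ka_{k+1}=k(k+1)\cdots(k+K-1),\qquad a_3=(K+1)a_1,\qquad \mathbb{E}\chi_{K+1}^{-K}=1/a_1 .
\]
In particular, $a_k^2\leq k\cdots(k+K-1)$ and $K!\leq(K+1)a_1^2$. We have
$\mathbb{E}\|\bR\|_F^K\leq D^K\sqrt{\ell\cdots(\ell+K-1)}$,
by Jensen's inequality if $K\geq2$ and by the Cauchy--Schwarz inequality if $K=1$.

Let $\mathbf{x}\in\mathbb{R}^\mu$ be an independent standard Gaussian vector. Keeping only its component along a top right singular vector of $\bH^\dagger$, and then using orthogonal invariance, we find
\[
a_1\,\mathbb{E}\|\bH^\dagger\|_2^K\leq\mathbb{E}\|\bH^\dagger\mathbf{x}\|_2^K=a_\mu\,\mathbb{E}\|\bH^\dagger\mathbf{e}_1\|_2^K=a_\mu/a_1 .
\]
The last equality holds because the first column of $\bH^\dagger$ is $\bPi_1\bg_1/\|\bPi_1\bg_1\|_2^2$. Since $\bR$ and $\bH$ are independent, the inequality of arithmetic and geometric means gives
\[
\mathbb{E}\big(\|\bR\|_F\|\bH^\dagger\|_2\big)^K\leq\frac{D^K\sqrt{\mu(\mu+1)\cdots(\mu+2K-1)}}{a_1^2}\leq\frac{K+1}{K!}(\ell D)^K .
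\]
By Markov's inequality, $\|\bP\mathbf{E}\|_F\leq4\sqrt2\,\ell D$ except with probability at most $(K+1)/(4^KK!)\leq1/(K+1)!$. As $4\sqrt2\,\ell\leq2\lambda\sigma_\mu^{2q-1}$, identity \eqref{eq:expand} then gives \eqref{eq:onemode}. A union bound and \eqref{eq:modes} finish the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

The error bound of Che, Wei and Yan follows from a bound on each leading singular vector. That bound needs only the Eckart--Young theorem, one orthogonal projection and a Chernoff estimate. It also gives coefficients that do not depend on the dimensions, and it covers the sequential algorithm for every $q$. Lemma \ref{lem:det} holds for any test matrix, so extending the analysis to structured sketches requires only a substitute for the chi-squared computation in Lemma \ref{lem:tail}.

\end{document}
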